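# Characterizing Decision-Aligned Evaluation of Uncertainty Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty metric is *decision-aligned* if it ranks predictions as a prior-weighted downstream utility does. Schneider, Rochussen, Stiller and Fortuin introduced this notion and proved a necessary condition for it, the *separability barrier*. We turn the barrier into an equivalence. An exchangeable regression metric on at least three instances is aligned with a pointwise-separable decision family exactly when it is coordinate-independent and *pairwise proper*. Both conditions concern rankings only, and no continuity is needed. An analogous characterization holds for continuous, separating metrics in binary classification, where independence must be required of pairs of instances. For any number of classes, and with no continuity or strictness, independence of a metric forces every utility aligned with it to be separable up to tie-breaking. We then show that rankings determine utilities up to scale and offset in regression, and for continuous strictly proper metrics in classification. These results give axioms for prior-weighted utility metrics and allow common metrics to be tested against all decision families at once.

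## 1 Introduction

Benchmarks for uncertainty quantification (UQ) rank models by a metric, while users care about the decisions that the models support. Schneider et al. [1] connect the two through decision-alignment. Their general tool is the separability barrier: a metric aligned with a pointwise-separable utility family is coordinate-independent. They examine common metrics against a list of decision families and construct aligned proper scoring rules (PSRs), called prior-weighted utility (PWU) metrics.

The barrier can refute alignment but cannot establish it. The equivalence in [1] between alignment and order-preservation applies only once a family and a prior have been supplied. A verdict on one family also says nothing about the next. We show that **the rankings of a metric decide whether a separable decision problem underlies it, and typically identify that problem's utility**.

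Our contributions are the following:

1. We give necessary and sufficient conditions for alignment with a pointwise-separable family that mention neither a family nor a prior. We also reverse the barrier for metrics aligned with an arbitrary family (Section 3).
2. We prove that the implicit utility of a metric is unique, and we characterize the PWU metrics for binary decisions and selective prediction (Section 4).
3. We extend the metric analysis of [1] from a list of decision families to all of them (Section 5, Table 1).

**Table 1.** Consequences for common metrics $M$ when $n\ge3$. Decision families are as defined in Section 3.1. Here $L$ is the prior-weighted loss, $\gamma>0$, and $b$ depends only on the labels.

| Task | Metric | Families examined in [1] | All decision families |
|---|---|---|---|
| Binary | NLL, BS, Acc | aligned with binary decisions | aligned iff $L=\gamma M+b$ |
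| Binary | ECE, MCE, E-Det | not aligned | never aligned |
| Binary | R-AUC | not aligned | aligned with fixed-coverage prediction |
| Regression | NLL, MSE | aligned in truncated or limiting cases | aligned iff $L=\gamma M+b$ |
| Regression | ECE, MCE, E-Det | not aligned | never aligned |
| Regression | R-AUC | not aligned | aligned iff $L=\gamma M+b$, as in fixed-coverage prediction |

## 2 Related work

**Decision-aligned evaluation.** The closest work is [1], whose definitions we use. Shahroudi et al. [2] show that a single continuous transformation of a PSR preserves properness only if it is affine. Witkowski et al. [3] identify smooth binary PSRs from comparisons of *expected* scores. Our uniqueness theorem uses only realized rankings and allows a different, possibly discontinuous, transformation for each label vector. It is in the spirit of the classical uniqueness of the logarithmic score among local scores [4].

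**Structure of PSRs.** We use the convex representation of PSRs [4], in its version for linear properties [5, 6], and its mixture form [7]. Our notion of properness is the marginal properness of Byrne [8]. Fissler and Ziegel [9] relate additivity of smooth scores to componentwise order-sensitivity, which is a condition on expected scores.

**Additive representations.** Our binary characterization starts from the theorems of Debreu [10] and Gorman [11]. Its remaining step develops an idea of Lindley [12], who derived probabilistic structure from admissibility under differentiable additive scores (see also [13]). In regression we rescale pairwise separating functionals until they fit together, a strategy used by Gilboa and Schmeidler [14] in another setting.

**Calibration and retention metrics.** Hartline, Hu and Wu [15] show that averaging predictions never increases the usual calibration errors. The binary ECE and MCE entries of Table 1 follow directly from their observation. The reading of R-AUC as an average selective risk is due to earlier work on reject options [16].

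## 3 Which UQ metrics are decision-aligned?

### 3.1 Decision-alignment and rankings

We evaluate predictions $\boldsymbol f\in\mathcal P^n$ on labels $\boldsymbol y\in\mathcal Y^n$. Each prediction reports the mean of a feature $t$ of its label.

- In **classification** with $K\ge2$ classes, $t(w)\in\mathbb R^{K-1}$ lists the indicators of all classes but one, and $\mathcal P$ is the open simplex. For $K=2$ we take $\mathcal Y=\{0,1\}$, $t(w)=w$ and $\mathcal P=(0,1)$.
- In **regression**, $\mathcal Y=\mathbb R$ and $t(w)=(w,w^2)$. We identify a report $(\mu,\sigma^2)$, $\sigma^2>0$, with $(\mu,\mu^2+\sigma^2)$.

In both cases $\mathcal P^n\subset\mathbb R^d$ is the interior of the convex hull of the points $t(\boldsymbol y)=(t(y_1),\dots,t(y_n))$. For an affine function $q$ on $\mathbb R^d$, we abbreviate $q(t(\boldsymbol y))$ to $q(\boldsymbol y)$.

A finitely supported law on $\mathcal Y^n$ is *compatible* with $\boldsymbol f$ if $\mathbb E\,t(\boldsymbol Y)=\boldsymbol f$. The labels may be dependent. A metric $S$ is *proper* if $\mathbb E S(\boldsymbol f,\boldsymbol Y)\le\mathbb E S(\boldsymbol g,\boldsymbol Y)$ for all $\boldsymbol f,\boldsymbol g$ and all laws compatible with $\boldsymbol f$. It is *strictly* proper if equality forces $\boldsymbol g=\boldsymbol f$.

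In a *decision family* $\{U_\theta\}$, the utility $U_\theta(\boldsymbol f,\boldsymbol y)$ is the payoff of a Bayes act for $\boldsymbol f$, meaning an act that is optimal under every compatible law. A prior $\pi$ is a nonzero measure on the parameters. It defines the *prior-weighted loss*
$$L(\boldsymbol f,\boldsymbol y)=\int-U_\theta(\boldsymbol f,\boldsymbol y)\,\pi(d\theta),$$
which is the PWU metric $M_\pi$ of [1]. Metrics and losses are assumed real-valued and Borel. Every such $L$ is proper. Conversely, every proper metric is the loss of the decision problem whose acts are the reports.

Write
$$C_M(\boldsymbol f,\boldsymbol g;\boldsymbol y)=\operatorname{sgn}\bigl(M(\boldsymbol f,\boldsymbol y)-M(\boldsymbol g,\boldsymbol y)\bigr).$$
The metric $M$ is *decision-aligned* w.r.t. the family under $\pi$ if $L(\cdot,\boldsymbol y)$ is a strictly increasing function of $M(\cdot,\boldsymbol y)$ for each $\boldsymbol y$. Equivalently, $C_M=C_L$ [1, Proposition 3.4]. A utility is *pointwise-separable* if it has the form $\frac1n\sum_i u(f_i,y_i)$.

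We call $M$ *exchangeable* if permuting the instances $(f_i,y_i)$ leaves it unchanged. We call it *separating* if $M(\boldsymbol f,\cdot)\ne M(\boldsymbol g,\cdot)$ whenever $\boldsymbol f\neq\boldsymbol g$.

**Definition 3.1 (Independence).** Consider $\boldsymbol f,\boldsymbol g$ that agree outside an index set $I$.

- $M$ is *coordinate-independent* [1] if, whenever $|I|=1$, the sign $C_M(\boldsymbol f,\boldsymbol g;\boldsymbol y)$ does not depend on the predictions outside $I$.
- $M$ is *pair-independent* if, whenever $|I|\le2$, this sign depends on neither the predictions nor the labels outside $I$.

**Definition 3.2 (Pairwise properness).** $M$ is *pairwise proper* if every pair $(\boldsymbol f,\boldsymbol g)$ has a *witness*, that is, an affine $q$ with
$$\operatorname{sgn}q(\boldsymbol y)=C_M(\boldsymbol f,\boldsymbol g;\boldsymbol y)\ \text{ for all }\boldsymbol y,\qquad q(\boldsymbol f)\le0\le q(\boldsymbol g).$$

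A witness is a bet between two forecasters. Both find it acceptable, and it is won by whichever of them the metric prefers. **No consistency between the bets of different pairs is required.**

**Lemma 3.3 (Necessary conditions).** *A metric aligned w.r.t. any decision family is pairwise proper. A metric aligned w.r.t. a pointwise-separable family is also pair-independent, and hence coordinate-independent.*

*Proof.* The difference $L(\boldsymbol f,\cdot)-L(\boldsymbol g,\cdot)$ is affine by Lemma B.1, so it is a witness. For a pointwise-separable family, $L$ is pointwise-separable, and the instances outside $I$ cancel from this difference. ∎

We use two families from [1], given by their instance utilities. They are binary decisions and selective prediction:
$$u_c(f,w)=-w(1-c)\mathbf 1_{f\le c}-(1-w)c\,\mathbf 1_{f>c},\qquad c\in(0,1),$$
$$u_\lambda((\mu,\sigma^2),w)=-(w-\mu)^2\mathbf 1_{\sigma^2\le\lambda}-\lambda\mathbf 1_{\sigma^2>\lambda},\qquad\lambda\in(0,\infty].$$
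Here $\lambda=\infty$ means never abstaining. We *center* both families by subtracting the utility of a fixed report, $1/2$ and $(\mu,\sigma^2)=(0,1)$ respectively. Centering changes no Bayes act and no ranking. It only lets more priors have a finite loss.

### 3.2 A characterization

**Theorem 3.4 (Decision-alignment ⇔ independence and pairwise properness).** *Let $n\ge3$ and let $M$ be exchangeable.*

*(a) In regression, the following are equivalent:*

- *(I) $M$ is decision-aligned w.r.t. some pointwise-separable family.*
- *(II) $M$ is coordinate-independent and pairwise proper.*

*(b) In binary classification, let $M$ be continuous in $\boldsymbol f$ and separating. Then the following are equivalent:*

- *(I) $M$ is decision-aligned w.r.t. some pointwise-separable family.*
- *(II) $M$ is pair-independent and pairwise proper.*
- *(III) $M$ is decision-aligned w.r.t. centered binary decisions.*

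*Proof sketch.* In regression, witnesses are quadratic polynomials and are unique up to scale. Independence makes the witness of a one-instance change depend on a single label. A third instance fixes a common scale for these witnesses, and a cyclic permutation shows that they are differences of one score. In classification, we start from an additive representation. Pairwise properness then yields Cauchy-type inequalities that force the implied decision threshold at $c$ to equal $c$. The full proofs are in Appendices B.2 and B.3. ∎

### 3.3 The two-sided separability barrier

Schneider et al. note that an independent metric can be aligned with non-separable utilities if their non-separable parts cancel under the prior. Our next result shows that **cancellation is the only way this can happen**. It assumes neither continuity nor strict properness.

**Theorem 3.5 (Reverse barrier).** *Let $M$ be exchangeable and decision-aligned w.r.t. an arbitrary family, with prior-weighted loss $L$.*

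*(a) In regression with $n\ge2$, if $M$ is coordinate-independent, then*
$$L(\boldsymbol f,\boldsymbol y)=\frac1n\sum_{i=1}^n s(f_i,y_i)+b(\boldsymbol y)\tag{1}$$
*for some proper instance score $s$ and some function $b$.*

*(b) In classification with $K\ge2$ and $n\ge3$, if $M$ is pair-independent, then (1) holds for all $\boldsymbol f\in Q^n$, where $\mathcal P\setminus Q$ is a null set. This null set is countable if $K=2$ and empty if $L$ is continuous.*

*Proof sketch.* For (b), the interaction between two instances and the others is a Lipschitz function of a real-valued representative of their ranking. Almost every fiber of a Lipschitz function on the line is countable. A nonzero interaction would therefore leave only countably many distinguishable predictions, which in turn forces it to vanish. The full proof is in Appendix B.4. ∎

**Remark 3.6 (Sharpness).** The set $\mathcal P\setminus Q$ consists of kinks of the Bayes risk, where acts are tied, and it cannot be removed. Part (b) also fails for $n=2$, without exchangeability, or with coordinate-independence in place of pair-independence. Appendix C gives the examples.

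## 4 Prior-weighted utility metrics

### 4.1 Uniqueness of the implicit utility

Alignment permits a different monotone transformation for every label vector. One might therefore expect a metric to be aligned with many different losses.

**Theorem 4.1 (Rankings determine utilities).** *Let $S,T$ be proper with $C_S=C_T$. Then*
$$T(\boldsymbol f,\boldsymbol y)=\gamma S(\boldsymbol f,\boldsymbol y)+b(\boldsymbol y)$$
*for some $\gamma>0$ and some function $b$, in the following cases.*

*(a) In regression, the identity holds for almost every $\boldsymbol f$. It holds for every $\boldsymbol f$ unless $\boldsymbol f\mapsto S(\boldsymbol f,\cdot)$ takes at most two values outside a null set.*

*(b) In classification with $n\ge3$, it holds for every $\boldsymbol f$ if $S$ is continuous and strictly proper.*

*Proof sketch.* In regression, each difference of $T$ is parallel to the corresponding difference of $S$. In classification, differentiability of one label vector's transformation propagates to all the others, with the same derivative. The full proof is in Appendix B.5. ∎

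### 4.2 Axioms for PWU metrics

PWU metrics are proper and decision-aligned [1]. We obtain a converse for both separable families.

**Corollary 4.2 (Converse for PWU metrics).** *Let $M$ be proper, exchangeable and not constant in $\boldsymbol f$. Assume one of the following.*

*(a) The task is binary classification, $n\ge3$, and $M$ is left-continuous in each $f_i$.*

*(b) The task is regression, $n\ge2$, $M$ is left-continuous in each $\sigma_i^2$, and $M$ is invariant under a common shift of all means and labels.*

*Then the following are equivalent:*

- *(I) $M$ is pair-independent in case (a), or coordinate-independent in case (b).*
- *(II) $M$ is decision-aligned w.r.t. some pointwise-separable family.*
- *(III) $M=M_\pi+b(\boldsymbol y)$ for a unique prior $\pi$ on centered binary decisions in case (a), or on centered selective prediction in case (b).*

The proof is in Appendix B.6. Left-continuity only matches the tie-breaking built into $u_c$ and $u_\lambda$. As an example, the Gaussian NLL has $\pi(d\lambda)=d\lambda/(2\lambda^2)$. Centering thus removes the truncation of variances needed in [1].

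## 5 Common metrics against all decision families

We take the metric definitions from [1]. Besides the negative log-likelihood (NLL), Brier score (BS), negative accuracy (Acc) and mean squared error (MSE), they are as follows.

- **ECE and MCE** are the weighted mean and the maximum of the calibration gaps over ten equal bins. In regression, they are the mean and the maximum of the gaps between empirical and nominal interval miscoverage, at levels $0.5,0.8,0.9,0.95$.
- **R-AUC** averages, over $k\in\{1,\dots,n\}$, the mean error of the $k$ predictions of lowest entropy.
- **E-Det** is the negative AUROC of entropy as a predictor of errors. In regression, an error means $|y_i-\mu_i|>0.1(|y_i|+\varepsilon)$.

**Proposition 5.1.** *For $n\ge3$, the last column of Table 1 holds. For E-Det, it holds however the metric is defined when all or none of the predictions are errors.*

*Proof sketch.* Uniqueness follows from Theorems 3.5 and 4.1. For the negative entries we find comparisons that no proper loss can reproduce. The full proof is in Appendix B.7. ∎

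In particular, **changing the decision family cannot change the weighted loss implicit in the NLL, BS, Acc or MSE**, beyond scale and offset.

## 6 Conclusion

Together with pairwise properness, the independence behind the separability barrier characterizes alignment with separable decisions, in regression and for continuous separating binary metrics. Independence of an aligned metric also forces its implicit utility to be separable, and this utility is typically unique. Under the conditions of Corollary 4.2, a benchmark designer who wants a proper and independent metric has only a prior left to choose.

## References

[1] A. Schneider, T. Rochussen, J. Stiller, V. Fortuin. Decision-aligned evaluation of uncertainty quantification. arXiv:2606.26990, 2026.

[2] N. Shahroudi et al. Aligning the evaluation of probabilistic predictions with downstream value. arXiv:2508.18251, 2025.

[3] J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock, A. Krause. Incentive-compatible forecasting competitions. arXiv:2101.01816, 2021.

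[4] L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.

[5] J. Abernethy, R. Frongillo. A characterization of scoring rules for linear properties. *COLT*, 2012.

[6] R. Frongillo, I. Kash. Vector-valued property elicitation. *COLT*, 2015.

[7] M. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.

[8] S. Byrne. Empirical AUC for evaluating probabilistic forecasts. arXiv:1508.05503, 2015.

[9] T. Fissler, J. Ziegel. Order-sensitivity and equivariance of scoring functions. arXiv:1711.09628, 2017.

[10] G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, 1960.

[11] W. M. Gorman. The structure of utility functions. *Review of Economic Studies*, 1968.

[12] D. V. Lindley. Scoring rules and the inevitability of probability. *International Statistical Review*, 1982.

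[13] J. Joyce. Accuracy and coherence: Prospects for an alethic epistemology of partial belief. In *Degrees of Belief*, 2009.

[14] I. Gilboa, D. Schmeidler. Inductive inference: An axiomatic approach. *Econometrica*, 2003.

[15] J. Hartline, L. Hu, Y. Wu. A perfectly truthful calibration measure. arXiv:2508.13100, 2025.

[16] V. Franc, D. Prusa, V. Voracek. Optimal strategies for reject option classifiers. *JMLR*, 2023.

## A Scope of the paper

We require the report to determine a Bayes act. Whenever optimal acts exist, this is automatic if the payoff of each act is a sum of one-label terms, quadratic in the case of regression. The acts may couple the instances arbitrarily. Binary decisions, classification top-$k$ selection and selective prediction are all of this kind. We do not cover acts that are optimal only for independent, or only for Gaussian, labels.

The regression top-$k$ utility of [1] lies outside this class because its payoff contains the *reported* variance. Lowering all reported variances by the same small amount preserves the selection and raises that utility for every $\boldsymbol y$.

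We exclude degenerate reports on the boundary of $\mathcal P$. For $K\ge3$ we prove Theorems 3.5 and 4.1, but no analogue of Theorem 3.4.

## B Omitted proofs

### B.1 Preliminaries

The first lemma is the representation of [4, 5, 6]. We include a proof because we assume no regularity.

**Lemma B.1.** *If $S$ is proper, then $S(\boldsymbol f,\boldsymbol y)=S[\boldsymbol f](\boldsymbol y)+b(\boldsymbol y)$, where*
$$S[\boldsymbol f](x)=G(\boldsymbol f)+A(\boldsymbol f)\cdot(x-\boldsymbol f),$$
*$G$ is concave on $\mathcal P^n$, and $A(\boldsymbol f)$ is a supergradient of $G$ at $\boldsymbol f$.*

*Proof.* Write $S_{\boldsymbol f}=S(\boldsymbol f,\cdot)$. Let $\nu$ be a finitely supported signed measure with $\nu(1)=0$ and $\nu(t)=0$. We show that $\nu(S_{\boldsymbol f})$ is constant in $\boldsymbol f$.

Any given point of $\mathcal P^n$ is interior to the convex hull of $t(E)$ for some finite $E\supseteq\operatorname{supp}\nu$. On a small ball around that point, we can therefore choose compatible laws $P_{\boldsymbol f}$ on $E$ that are affine in $\boldsymbol f$ and have masses bounded away from zero. For some $\eta>0$, the laws $P_{\boldsymbol f}\pm\eta\nu$ are compatible too. Adding the properness inequalities at $\boldsymbol f$ and $\boldsymbol g$ gives
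$$2\eta\,|\nu(S_{\boldsymbol g}-S_{\boldsymbol f})|\le(P_{\boldsymbol f}-P_{\boldsymbol g})(S_{\boldsymbol g}-S_{\boldsymbol f}).$$
Apply this to $N$ equal pieces of the segment $[\boldsymbol f,\boldsymbol g]$ and sum. The right-hand sides telescope to $1/N$ times the one displayed. Letting $N\to\infty$ shows that $\nu(S_{\boldsymbol f})$ is locally constant, hence constant.

Put $b=S_{\boldsymbol f_0}$ for a fixed $\boldsymbol f_0$. Every such $\nu$ annihilates $S_{\boldsymbol f}-b$, so this difference is an affine function $S[\boldsymbol f]$ of $t(\boldsymbol y)$. Properness says that $G(\boldsymbol f):=S[\boldsymbol f](\boldsymbol f)=\min_{\boldsymbol g}S[\boldsymbol g](\boldsymbol f)$, which gives the remaining claims. ∎

**Lemma B.2.** *A witness either vanishes identically or takes both signs on $\mathcal Y^n$. In regression, two polynomials of degree at most two that have the same sign everywhere and take both signs are positive multiples of each other. In particular, regression witnesses are unique up to a positive factor.*

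*Proof.* If $q\ge0$ on the labels, then $q\ge0$ on the open set $\mathcal P^n$, and $q(\boldsymbol f)\le0$ forces $q\equiv0$. The case $q\le0$ is symmetric.

For the second claim, call the polynomials $p$ and $q$, and fix $\boldsymbol y_+$ with $p(\boldsymbol y_+)>0$. Take any $\boldsymbol y$ with $p(\boldsymbol y)<0$. On the line through these points both polynomials change sign, so their roots are real and simple. The roots coincide, so the restrictions are proportional. Hence $q/p=q(\boldsymbol y_+)/p(\boldsymbol y_+)$ on the open set $\{p<0\}$, and the claim follows. ∎

### B.2 Proof of Theorem 3.4(a)

Lemma 3.3 gives (I)⇒(II). Assume (II). We call a pair $e=(a,a')\in\mathcal P^2$ a *change*.

*Step 1: One instance.* Place $a$ or $a'$ in slot $i$, and predictions $\boldsymbol r$ elsewhere. By coordinate-independence and Lemma B.2, a single $q=\sum_jq_j(x_j)$ is a witness for every $\boldsymbol r$. Thus
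$$q_i(a)+\sum_{j\ne i}q_j(r_j)\le0\le q_i(a')+\sum_{j\ne i}q_j(r_j)\qquad\text{for all }\boldsymbol r.$$
Each $q_j$ with $j\neq i$ is therefore bounded on $\mathcal P$. A function $\alpha\mu+\beta(\mu^2+\sigma^2)$ is bounded only if $\alpha=\beta=0$, so these $q_j$ are constant. The witness is thus a polynomial $p_e(y_i)$. By exchangeability, the same $p_e$ serves in every slot. It has a real root by Lemma B.2, and $p_{(a,a)}=0$.

*Step 2: Several instances.* Let $q$ be a witness for $(\boldsymbol f,\boldsymbol g)$. Put $e_i=(f_i,g_i)$, and let $w_i$ be a root of $p_{e_i}$. When $y_i=w_i$, making the change $e_i$ leaves $M$ unchanged, whatever the other predictions are.

Hence $q(\boldsymbol w)=0$, and $q(y_i,\boldsymbol w_{-i})$ has the sign of $p_{e_i}(y_i)$. Since $q$ is a sum of one-label terms, Lemma B.2 yields
$$q(\boldsymbol y)=\sum_i\lambda_i\,p_{e_i}(y_i),\qquad\lambda_i>0.\tag{2}$$

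Now make only the changes in a set $I$, with the other predictions fixed at $\boldsymbol f_{-I}$ or at $\boldsymbol g_{-I}$. By (2), the resulting comparison depends on the labels only through $\boldsymbol y_I$. Setting $\boldsymbol y_{-I}=\boldsymbol w_{-I}$ shows that, in both cases, the partial sum of (2) over $I$ is a witness. Since $\boldsymbol f_{-I}$ and $\boldsymbol g_{-I}$ are arbitrary, the witness for a set of changes does not depend on the unchanged predictions.

*Step 3: A common scale.* If every $p_e$ vanishes, then $M$ is constant in $\boldsymbol f$ and is aligned with the zero utility. Otherwise fix $e_0$ with $p_{e_0}\ne0$. Rescale each other nonzero $p_e$ so that $p_e(y_1)+p_{e_0}(y_2)$ is a witness for the two changes $e,e_0$. For $e=e_0$ this holds automatically, by exchangeability and uniqueness of witnesses. Exchangeability transfers the normalization to any two slots.

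Given nonzero $p_e$ and $p_{e'}$, apply (2) to the three changes $e,e',e_0$. The partial sums over $\{1,3\}$ and $\{2,3\}$ give $\lambda_1=\lambda_3=\lambda_2$. So $p_e(y_1)+p_{e'}(y_2)$ is a witness for $e,e'$. Taking partial sums over pairs in (2), we conclude that $\sum_ip_{e_i}(y_i)$ is a witness for every $(\boldsymbol f,\boldsymbol g)$.

*Step 4: The score.* Under labels $(w,w,w,\boldsymbol z)$, exchangeability makes $(a,a',a'',\boldsymbol r)$ and $(a',a'',a,\boldsymbol r)$ tie. Therefore
$$p_{(a,a')}+p_{(a',a'')}+p_{(a'',a)}=0.$$
Taking $a''=a$ gives $p_{(a',a)}=-p_{(a,a')}$. Fix $a_*$ and put $s(a,w)=p_{(a,a_*)}(w)$. Then $p_{(a,a')}=s(a,\cdot)-s(a',\cdot)$, so $M$ has the same rankings as $\frac1n\sum_is(f_i,y_i)$. The witness inequality $p_{(a,a')}(a)\le0$ says that $s$ is proper.

Finally, the ranges of $p_{e_0}$ and $-p_{e_0}$ together cover $\mathbb R$. Each set $\{s>u\}$ is therefore described by a two-instance comparison under $M$, so $s$ is Borel. The decision problem with instance payoff $-s$ proves (I). ∎

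### B.3 Proof of Theorem 3.4(b)

We use the following classical result [10, 11].

> Let $n\ge3$, and let $V:(0,1)^n\to\mathbb R$ be continuous and strictly monotone in each coordinate. Suppose that the order induced on each pair of coordinates does not depend on the other coordinates. Then $V$ induces the same order as some $\sum_iv_i(f_i)$ with continuous $v_i$. On a product of at least two intervals, continuous strictly monotone additive representations of the same order agree up to a common positive factor and additive constants.

The implication (III)⇒(I) is immediate, and (I)⇒(II) is Lemma 3.3. Assume (II).

*Step 1: An additive representation.* Let $\boldsymbol f,\boldsymbol g$ differ only in slot $i$, with $f_i<g_i$. Their witness is nonzero because $M$ is separating, so it takes both signs. Its sign depends only on $y_i$. Its coefficient of $y_i$ is nonnegative because $q(\boldsymbol f)\le q(\boldsymbol g)$. Thus $M$ strictly increases in $f_i$ when $y_i=0$ and strictly decreases when $y_i=1$.

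The quoted result gives a representation $\sum_iv_{i,\boldsymbol y}(f_i)$ for each $\boldsymbol y$. Let $s_0,s_1$ be the first two summands for some label vector beginning with $(0,1)$.

If $y_i=0$ and $y_j=1$, pair-independence and exchangeability show that $v_{i,\boldsymbol y}+v_{j,\boldsymbol y}$ and $s_0+s_1$ represent the same order. They therefore agree up to a positive factor and constants. For nonconstant $\boldsymbol y$, these pairs $(i,j)$ form a connected graph on all slots, so the factor is common to all of them.

For constant $\boldsymbol y$, each pair of slots is ordered as it would be after flipping a third label, and the same uniqueness argument applies. Hence $\sum_is_{y_i}(f_i)$ represents $M(\cdot,\boldsymbol y)$ for every $\boldsymbol y$.

*Step 2: Implied thresholds.* The function $\rho=s_0-s_1$ is continuous and strictly increasing. For small $\delta>0$, define $c^\delta$ by $\rho(c^\delta)=\rho(c)+\delta$, and set
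$$\psi_\delta(c)=\frac{s_0(c^\delta)-s_0(c)}{\delta}\in[0,1].$$
Put $\psi_\delta(c)=0$ if $c^\delta$ does not exist. Where it does, $s_w(c^\delta)-s_w(c)=\delta(\psi_\delta(c)-w)$.

We claim that for up to three points $c_i$, signs $\epsilon_i\in\{\pm1\}$, and an integer $j$,
$$\sum_i\epsilon_ic_i<j\quad\Longrightarrow\quad\sum_i\epsilon_i\psi_\delta(c_i)\le j\ \text{ for all small }\delta.\tag{3}$$
Take $(f_i,g_i)=(c_i^\delta,c_i)$ if $\epsilon_i=1$, the reverse if $\epsilon_i=-1$, and equal predictions elsewhere. Then
$$C_M(\boldsymbol f,\boldsymbol g;\boldsymbol y)=\operatorname{sgn}\sum_i\epsilon_i(\psi_\delta(c_i)-y_i).$$
For small $\delta$, the point $\boldsymbol f$ lies in the polytope $\{x\in[0,1]^n:\sum_i\epsilon_ix_i\le j\}$. Its vertices lie in $\{0,1\}^n$, because $j$ is an integer and the coefficients are $\pm1$. If the inequality in (3) failed, the witness would be positive at all these vertices, and hence at $\boldsymbol f$. This contradicts Definition 3.2.

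*Step 3: The thresholds are correct.* Let $\Psi$ be a cluster point of $\psi_\delta$ as $\delta\downarrow0$, in the compact product space $[0,1]^{(0,1)}$. By (3),
$$a+a'<c\Rightarrow\Psi(a)+\Psi(a')\le\Psi(c),\qquad a+a'<1\Rightarrow\Psi(a)+\Psi(a')\le1,$$
and both statements also hold with all inequalities reversed. It follows by induction that, for any finite list in $(0,1)$,
$$\sum_l a_l<1\Rightarrow\sum_l\Psi(a_l)\le1,\qquad\sum_l a_l>1\Rightarrow\sum_l\Psi(a_l)\ge1.$$
For the first implication, replace two entries by a number slightly above their sum. For the second, either two entries already sum to more than $1$, or we replace two by a number slightly below their sum.

Taking $\lfloor1/x\rfloor+1$ copies of $x$ gives $\Psi(x)\ge x/(1+x)$. Taking $c$ together with $k=\lceil(1-c)/x\rceil-1$ copies of $x$ gives $\Psi(c)\le1-kx/(1+x)$. Letting $x\downarrow0$, we get $\Psi(c)\le c$ for all $c$. Then $\Psi(c)\ge1-\Psi(1-c+x)\ge c-x$ for small $x$. The identity is thus the only cluster point, so $\psi_\delta(c)\to c$ for every $c$.

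*Step 4: The prior.* The continuous function $s_0\circ\rho^{-1}$ has the continuous right derivative $\rho^{-1}$ everywhere. Consequently
$$s_w(a')-s_w(a)=\int_a^{a'}(c-w)\,d\rho(c).$$
These are the increments of the centered binary-decision loss under $\pi=d\rho$, which proves (III). ∎

### B.4 Proof of Theorem 3.5

Represent $L$ as in Lemma B.1, with $A=(A_1,\dots,A_n)$. We first show that $G$ is additive in each case.

**Regression.** Step 1 of Appendix B.2 needs only $n\ge2$. Applied to the witnesses $L[\boldsymbol f]-L[\boldsymbol g]$, it shows that changing $f_i$ does not alter $A_j$ for $j\ne i$. So $A_j$ depends only on $f_j$. Integrating along segments from a fixed point gives $G(\boldsymbol f)=\sum_jG_j(f_j)$.

**Classification.** Write $a\sim a'$ if replacing the prediction $a$ by $a'$ in one slot never changes $M$. By exchangeability, this equivalence relation is the same in every slot. By pair-independence, it suffices to check it for one choice of the other predictions.

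Fix $\boldsymbol r,\boldsymbol r'\in\mathcal P^{n-2}$ and put $\boldsymbol r_\tau=\boldsymbol r+\tau(\boldsymbol r'-\boldsymbol r)$. For $p\in\mathcal P^2$, define
$$B(p)=G(p,\boldsymbol r')-G(p,\boldsymbol r)=\int_0^1\sum_{j\ge3}A_j(p,\boldsymbol r_\tau)\cdot(r'_j-r_j)\,d\tau.$$
The first expression shows that $B$ is continuous. The second shows that $B$ depends only on the $\sim$-classes of $p_1$ and $p_2$. We prove that $B$ does not depend on $p_1$.

*Step 1: A Lipschitz bound.* For $\boldsymbol w\in\mathcal Y^2$, put
$$\Phi_{\boldsymbol w}(p)=\int_0^1L[(p,\boldsymbol r_\tau)]\bigl(t(\boldsymbol w),\boldsymbol r\bigr)\,d\tau.$$
The integrand is Borel, and it is bounded because supergradients are locally bounded. For $p,p'\in\mathcal P^2$, consider the affine functions
$$D_\tau(x)=\bigl(L[(p,\boldsymbol r_\tau)]-L[(p',\boldsymbol r_\tau)]\bigr)\bigl(t(\boldsymbol w),x\bigr).$$
By pair-independence, $D_\tau(x)$ has a single sign in $\{-1,0,1\}$ over all $\tau$ and all $x\in t(\mathcal Y^{n-2})$. By convexity, it has that sign on $\mathcal P^{n-2}$ too.

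Choose $\eta>0$ with $\boldsymbol r\pm\eta(\boldsymbol r'-\boldsymbol r)\in\mathcal P^{n-2}$. Then $\eta|\nabla D_\tau\cdot(\boldsymbol r'-\boldsymbol r)|\le|D_\tau(\boldsymbol r)|$. Since the sign does not depend on $\tau$, integration gives
$$\eta\,|B(p)-B(p')|\le|\Phi_{\boldsymbol w}(p)-\Phi_{\boldsymbol w}(p')|.\tag{4}$$
Moreover, the right-hand side vanishes only if the common sign is $0$.

*Step 2: The values of $\Phi$ determine both classes.* Suppose that $\Phi_{\boldsymbol w}(p)=\Phi_{\boldsymbol w}(p')$ for all $\boldsymbol w$. Then $L[(p,\boldsymbol r)]=L[(p',\boldsymbol r)]$, so
$$L[(p_1,p_2,\boldsymbol r)]-L[(p_1',p_2,\boldsymbol r)]=L[(p_1',p_2',\boldsymbol r)]-L[(p_1',p_2,\boldsymbol r)].$$
The sign of the left side depends only on $y_1$, and that of the right side only on $y_2$. The sign is therefore constant, and both sides vanish by Lemma B.2. Thus $p_1\sim p_1'$ and $p_2\sim p_2'$.

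*Step 3: Most level sets meet countably many classes.* By (4) and Lipschitz extension, $B=F_{\boldsymbol w}\circ\Phi_{\boldsymbol w}$ for a Lipschitz function $F_{\boldsymbol w}:\mathbb R\to\mathbb R$. Banach's indicatrix theorem states that, for a continuous function on a compact interval, the number of preimages of $\beta$ integrates over $\beta$ to the total variation. Hence, for almost every $\beta$, the finitely many sets $F_{\boldsymbol w}^{-1}(\beta)$ are all countable. Call such a $\beta$ *good*. By Step 2, a good level set $\{B=\beta\}$ meets only countably many pairs of classes.

*Step 4: The interaction vanishes.* Fix $a,a'\in\mathcal P$ and let $\Delta(u)=B(a,u)-B(a',u)$. Suppose that $\Delta(u_0)\neq0$, and choose a good $\beta$ strictly between $B(a,u_0)$ and $B(a',u_0)$. For every $u$ near $u_0$, the intermediate value theorem gives $a_u\in[a,a']$ with $B(a_u,u)=\beta$. So a neighborhood of $u_0$ meets only countably many classes.

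Countably many such neighborhoods cover $\{\Delta\ne0\}$, so this set meets countably many classes. Since $\Delta$ is constant on classes, its range is countable. As $\Delta$ is continuous and $\mathcal P$ is connected, $\Delta$ is constant.

If this constant were nonzero, all of $\mathcal P$ would consist of countably many classes. Then $B$ would have countable range and be constant, a contradiction. Hence $\Delta\equiv0$.

Now take $\boldsymbol r,\boldsymbol r'$ to differ only in slot $3$. We have shown that all mixed differences of $G$ in slots $1$ and $3$ vanish. The same argument applies to any two slots, so $G(\boldsymbol f)=\sum_jG_j(f_j)$ with each $G_j$ concave.

Let $Q$ be the set on which every $G_j$ is differentiable. Its complement is null, and countable when $K=2$. If $L$ is continuous, then so is $A$, and $Q=\mathcal P$. On $Q^n$ we have $A_j(\boldsymbol f)=\nabla G_j(f_j)$.

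**Conclusion in both cases.** Set $Q=\mathcal P$ in regression. On $Q^n$ we have $L=\sum_js_j(f_j,y_j)+b(\boldsymbol y)$, where
$$s_j(a,w)=G_j(a)+A_j(a)\cdot(t(w)-a).$$
Swapping the predictions of two instances with the same label leaves $M$ unchanged, and hence also $L$. Therefore $s_j(a,w)-s_1(a,w)$ does not depend on $a\in Q$, and it can be absorbed into $b$. This gives (1) with $s=ns_1$. Any Borel choice of supergradients outside $Q$ extends $s$ to a proper score on $\mathcal P$. ∎

### B.5 Proof of Theorem 4.1

**Regression.** By Lemma B.2, $T[\boldsymbol f]-T[\boldsymbol g]$ is a positive multiple of $S[\boldsymbol f]-S[\boldsymbol g]$ for every pair.

Suppose that the set $\{S[\boldsymbol f]\}$ contains three non-collinear points. The differences around this triangle sum to zero, so the three multipliers equal a common $\gamma$. Every other point forms a nondegenerate triangle with two of these three, so its multipliers with those two also equal $\gamma$. Thus $T[\boldsymbol f]-\gamma S[\boldsymbol f]$ does not depend on $\boldsymbol f$.

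Otherwise $S[\boldsymbol f]=S_0+\tau(\boldsymbol f)D$ for a nonzero affine function $D$. Properness forces $\tau(\boldsymbol f)=\min\tau$ where $D(\boldsymbol f)>0$, and $\tau(\boldsymbol f)=\max\tau$ where $D(\boldsymbol f)<0$. Outside the null set $\{D=0\}$ there are thus at most two values of $S[\boldsymbol f]$, and a single multiplier suffices.

**Classification.**

*Step 1: Smooth coordinates.* The supergradient map $A$ of $S$ is continuous, and it is injective by strict properness. By invariance of domain, it is a homeomorphism onto a connected open set $W\subset\mathbb R^d$. Denote its inverse by $\boldsymbol f(\alpha)$, and write $S[\boldsymbol f(\alpha)](x)=k(\alpha)+\alpha\cdot x$. Properness gives
$$-(\alpha'-\alpha)\cdot\boldsymbol f(\alpha)\le k(\alpha')-k(\alpha)\le-(\alpha'-\alpha)\cdot\boldsymbol f(\alpha').$$
Hence $X_{\boldsymbol y}(\alpha):=S[\boldsymbol f(\alpha)](\boldsymbol y)$ is $C^1$, with gradient $t(\boldsymbol y)-\boldsymbol f(\alpha)\ne0$. Also, $T[\boldsymbol f(\alpha)](\boldsymbol y)=h_{\boldsymbol y}(X_{\boldsymbol y}(\alpha))$ for a strictly increasing $h_{\boldsymbol y}$ on the open interval $X_{\boldsymbol y}(W)$.

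*Step 2: Derivatives propagate.* Fix $\alpha$. We claim that if $h_{\boldsymbol y'}$ is differentiable at $X_{\boldsymbol y'}(\alpha)$, then $h_{\boldsymbol y}$ is differentiable at $X_{\boldsymbol y}(\alpha)$, with the same derivative. Since $n\ge3$, any two label vectors are joined by a chain whose neighbors differ in at least two slots. So we may assume $y_i\ne y_i'$ and $y_j\ne y_j'$ for some $i\neq j$.

Let $\chi,\chi'$ be the affine functions given by $\chi(\boldsymbol z)=\mathbf 1_{z_i=y_i}$ and $\chi'(\boldsymbol z)=\mathbf 1_{z_j=y'_j}$. Both are positive on $\mathcal P^n$. Let $Z$ be the set of label vectors on which both vanish. As $Z$ is a product set, the affine functions vanishing on it are exactly the linear combinations of $\chi$ and $\chi'$. So the affine hull of $t(Z)$ has dimension $d-2$ and misses $\boldsymbol f(\alpha)$.

Choose $d-1$ affinely independent points of $t(Z)$. The corresponding functions $X_{\boldsymbol z}$ have linearly independent gradients at $\alpha$. The implicit function theorem gives a $C^1$ curve $\alpha_\tau$, with $\alpha_0=\alpha$ and velocity $v\ne0$ there, along which they are constant. The increments of both $S$ and $T$ along this curve vanish on $Z$. Hence
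$$S[\boldsymbol f(\alpha_\tau)]-S[\boldsymbol f(\alpha)]=p_\tau\chi+p'_\tau\chi',\qquad T[\boldsymbol f(\alpha_\tau)]-T[\boldsymbol f(\alpha)]=r_\tau\chi+r'_\tau\chi'.$$
Evaluating at $\boldsymbol y$ shows that $p_\tau$ and $r_\tau$ are the increments of $X_{\boldsymbol y}$ and $h_{\boldsymbol y}\circ X_{\boldsymbol y}$. Likewise, $p'_\tau$ and $r'_\tau$ are the increments for $\boldsymbol y'$.

The derivative of the first difference at $\tau=0$ is $x\mapsto v\cdot(x-\boldsymbol f(\alpha))$. This function is nonzero and vanishes at $\boldsymbol f(\alpha)$, so both $p_\tau$ and $p'_\tau$ have nonzero derivative at $0$.

By properness, each of the two differences vanishes somewhere on the segment $[\boldsymbol f(\alpha),\boldsymbol f(\alpha_\tau)]$. Therefore $p_\tau/p'_\tau$ and $r_\tau/r'_\tau$ both tend to $-\chi'(\boldsymbol f(\alpha))/\chi(\boldsymbol f(\alpha))\ne0$. The difference quotients $r_\tau/p_\tau$ and $r'_\tau/p'_\tau$ thus have ratio tending to $1$, which proves the claim.

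*Step 3: The transformations are affine.* Given $\boldsymbol y$ and $\alpha$, choose $\boldsymbol y'$ such that $X_{\boldsymbol y}$ and $X_{\boldsymbol y'}$ have independent gradients at $\alpha$. The image of $(X_{\boldsymbol y},X_{\boldsymbol y'})$ then contains an open rectangle $J\times J'$ around its value at $\alpha$. The monotone function $h_{\boldsymbol y'}$ is differentiable at some point of $J'$. By Step 2, $h_{\boldsymbol y}$ has that same derivative throughout $J$.

Thus each $h_{\boldsymbol y}$ is locally affine, hence affine. Step 2 makes all the slopes equal. ∎

### B.6 Proof of Corollary 4.2

The implication (III)⇒(II) is immediate, and (II)⇒(I) is Lemma 3.3. Assume (I), and apply Theorem 3.5 with $L=M$.

We use the following form of the mixture representation [7]. Let $\varphi$ be concave with left derivative $\varphi'_-$, and let $\pi([a,a'))=\varphi'_-(a)-\varphi'_-(a')$. Integration by parts shows that $\ell(a,w)=\varphi(a)+\varphi'_-(a)(w-a)$ satisfies
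$$\ell(a',w)-\ell(a,w)=\int_{[a,a')}(c-w)\,\pi(dc),\qquad a<a'.\tag{5}$$

**Case (a).** On $Q$, the score $s$ equals $\ell$ for some concave $\varphi$. Since $Q$ is dense, left-continuity extends (1) with $s=\ell$ to all predictions, one coordinate at a time. By (5), $M=M_\pi+b$ for a suitable $b$. The increments determine $\pi$, and $\pi\ne0$ because $M$ is not constant.

**Case (b).** After changing $b$, we may take $s(a,w)=M((a,\dots,a),(w,\dots,w))$. By shift invariance, this equals $k(w-\mu,\sigma^2)$ for a Borel function $k$.

By Lemma B.1, $k(w-\mu,v)-k(w,1)$ is a polynomial of degree at most two in $w$. So all fourth differences of $k(\cdot,1)$ vanish. By Fréchet's theorem, a measurable function with this property is a polynomial of degree at most three. Hence
$$k(z,v)=\kappa z^3+\alpha(v)z^2+\beta(v)z+\zeta(v).$$

For $Y$ of mean $0$ and variance $v$, the polynomial $\mu\mapsto\mathbb E\,k(Y-\mu,v)$ has a global minimum at $0$. This forces $\kappa=0$, $\beta(v)=0$ and $\alpha(v)\ge0$. Properness in the variance makes $\varphi(v)=\alpha(v)v+\zeta(v)$ concave, with supergradient $\alpha$. Left-continuity gives $\alpha=\varphi'_-$.

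Define $\pi$ on $(0,\infty]$ by $\pi([v,\infty])=\alpha(v)$. By (5) with $w=0$, we have $\zeta(v')-\zeta(v)=\int_{[v,v')}\lambda\,\pi(d\lambda)$. Thus $k$ is the centered selective-prediction loss under $\pi$, up to a function of the label. The prior is determined by $\alpha$, and it is nonzero because $M$ is not constant. ∎

### B.7 Proof of Proposition 5.1

If $L=\gamma M+b$, then $M$ is aligned. We prove the converses and the remaining entries.

**R-AUC.** In *fixed-coverage prediction* with parameter $k$, one selects $k$ instances, predicts their labels, and pays the average 0–1 or squared loss. The least expected loss of an instance is $\min(f_i,1-f_i)$ or $\sigma_i^2$, and both increase with entropy. Retaining the $k$ instances of lowest entropy is therefore a Bayes act. R-AUC is the loss under the uniform prior on $k$ (cf. [16]). In particular it is proper, contrary to a remark in [1].

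**NLL, BS, MSE and regression R-AUC.** The classification NLL and BS are continuous and strictly proper. The regression NLL, MSE and R-AUC are proper, and they take more than two values outside any null set. Theorem 4.1 applies with $S=M$ and $T=L$.

**Acc.** An aligned $L$ depends on $\boldsymbol f$ only through the hard labels. By Theorem 3.5(b), it has the form (1) on $Q^n$. So $s(a,\cdot)$ equals one affine function $s_-$ for $a\in Q\cap(0,\frac12)$, and another one, $s_+$, for $a\in Q\cap(\frac12,1)$. Properness makes $s_--s_+$ a positive multiple of $2w-1$, which is the corresponding difference of 0–1 losses. Every pattern of hard labels occurs in $Q^n$, so $L=\gamma\,\mathrm{Acc}+b$ everywhere.

**Binary ECE and MCE.** Following [15], let $\boldsymbol f$ occupy exactly two bins, and let $\boldsymbol g$ be the constant prediction with the same mean. For all labels, the triangle inequality gives
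$$\mathrm{MCE}(\boldsymbol f,\boldsymbol y)\ge\mathrm{ECE}(\boldsymbol f,\boldsymbol y)\ge\mathrm{ECE}(\boldsymbol g,\boldsymbol y)=\mathrm{MCE}(\boldsymbol g,\boldsymbol y).$$
The middle inequality is strict when the labels are $1$ in one bin and $0$ in the other. By Lemma B.2, this pair has no witness.

**Regression ECE and MCE.** For any $\boldsymbol f,\boldsymbol g$, all intervals of both predictions miss on an open set of label vectors. A witness vanishes there, and hence everywhere. Alignment would thus make the metric constant in $\boldsymbol f$. But covering all labels at all levels and missing all of them give different values.

**Regression E-Det.** Let $\boldsymbol f,\boldsymbol g$ share the same distinct variances, with all means equal to $1$ and to $1+\delta$ respectively. The labels counted as correct for a mean $\mu$ form a compact interval whose endpoints increase strictly and continuously with $\mu$. For small $\delta>0$, the two intervals overlap and neither contains the other. Every pair of error patterns therefore occurs on an open set of labels.

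Taking equal nonconstant patterns gives $L[\boldsymbol f]=L[\boldsymbol g]$. However, $\boldsymbol f$ can err only on the most uncertain instance while $\boldsymbol g$ errs only on the least uncertain one. The AUROCs are then $1$ and $0$, a contradiction.

**Binary E-Det.** Let $R=\{\frac34>f_1>\dots>f_n>\frac14\}$ and $\boldsymbol f^\pm=\boldsymbol f\pm\frac14\mathbf 1$. For $\boldsymbol f,\boldsymbol g\in R$, the predictions $\boldsymbol f^+$ and $\boldsymbol g^-$ have complementary errors and opposite entropy orders. Their AUROCs thus agree on every nonconstant $\boldsymbol y$. These label vectors affinely span $\mathbb R^n$ because $n\ge3$. Hence all $L[\boldsymbol f^\pm]$ with $\boldsymbol f\in R$ equal one affine function $\ell$.

For $\boldsymbol f\in R$, concavity gives
$$G(\boldsymbol f)\ge\tfrac12G(\boldsymbol f^+)+\tfrac12G(\boldsymbol f^-)=\ell(\boldsymbol f)\ge G(\boldsymbol f).$$
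So $G=\ell$ on the open set $R$, and $L[\boldsymbol f]=\ell$ throughout $R$.

Now take $\boldsymbol f\in R$ with $f_n>\frac12$, and let $y_{n-1}$ be the only zero label. Replacing $f_n$ by $1-f_n$ stays in $R$, so $L$ does not change. The AUROC changes from $(n-2)/(n-1)$ to $1$, which contradicts alignment. ∎

## C Counterexamples for weaker hypotheses

**Single coordinates, $n=2$, and exchangeability.** In binary classification, let
$$M=\mathrm{NLL}+\tfrac12(\bar f-\bar y)^2,$$
where bars denote averages. This metric is smooth, exchangeable and strictly proper. The derivative of the instance NLL exceeds $1$ in absolute value, while $|\bar f-\bar y|<1$. So the sign of $\partial_iM$ depends only on $y_i$, and $M$ is coordinate-independent. Yet $\partial_1\partial_2M=n^{-2}$, so (1) fails.

For $n\ge3$, Corollary 4.2 shows that $M$ is aligned with no pointwise-separable family. For $n=2$, it is pair-independent. Applying the case $n=2$ to two of three instances gives a pair-independent, non-exchangeable counterexample to Theorem 3.5(b).

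**Pairwise properness.** The binary metric $\frac1n\sum_i|f_i-y_i|$ meets every other hypothesis of Theorem 3.4(b)(II). It has $\psi_\delta=\frac12$, which violates (3), so it is not pairwise proper.

**Dependent labels.** The metric $\prod_i(1+(f_i-y_i)^2)$ is exchangeable and pair-independent. It is strictly proper if only product laws are admitted, but it does not have the form (1).

**The exceptional set.** Let $n=3$ and $M=\sum_i|a_i-y_i|$, where $a_i$ is $0$, $0.3$ or $1$ according to the *type* of $f_i$: below, equal to, or above $\frac12$. Replace $0.3$ by $0.31$ when the three types are all different. This only changes how a tie between acts is randomized, so $M$ is proper.

Before the replacement, a two-instance change alters $M$ by $0$ or by at least $0.3$. A zero arises only by keeping both types, by swapping the types of equally labeled instances, or when the two instances share a type both before and after the change. The replacement preserves all these signs, so $M$ is pair-independent. At $f_3=\frac12$, however, it has a mixed difference of size $0.02$ in the first two slots, so (1) fails there.

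**Uniqueness.** For binary decisions, the priors $\delta_{1/3}+\eta\,\delta_{2/3}$ with $0<\eta<1/(2n)$ all induce the same lexicographic ranking. Their losses are not related by scale and offset. Some regularity is therefore needed in Theorem 4.1(b).
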